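# Oblivious Routing for Pipelined Filter Ordering Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In parallel pipelined filter ordering, tuples are routed through $n$ rate-limited filters, and the goal is to maximize throughput. The known optimal algorithms assume independent filters with known selectivities. We determine the cost of dropping both assumptions. We give a randomized routing, computed from the rate limits alone, whose throughput is within a factor $(1+o(1))\ln n$ of optimal for *every* joint distribution of filter outcomes. The same routing is within a factor $O(\sqrt{\log n})$ of optimal whenever the filters are independent. Under tree precedence constraints, where each filter has at most one immediate prerequisite, the factors are $O(\log^2 n)$ and $O(\log n)$. In the worst case, all four bounds are optimal among routings that do not depend on the distribution, the first including its leading constant. We also show that, without precedence constraints, no on-line algorithm improves on our guarantee for adversarial streams by more than a constant factor. Under general precedence constraints, a polynomial loss is unavoidable.

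## 1 Introduction

A conjunctive query asks for the tuples that pass each of $n$ filters. In a parallel environment, each filter is evaluated by its own operator, which can handle a limited number of tuples per unit time. A tuple visits operators until one of them eliminates it or it has passed them all. The *max-throughput problem* asks how to divide the tuples among the possible orderings so that as many as possible are processed per unit time.

Kodialam [15] and Condon, Deshpande, Hellerstein and Wu [6] solved this problem for independent filters with known selectivities (probabilities of passing). Deshpande and Hellerstein [7] extended the solution to tree precedence constraints, which arise in join queries. The motivating applications are web sources and data streams, where selectivities are often unknown, correlated and changing.

Condon et al. also considered an adversary who chooses the filter outcomes, but only for minimizing the cost of processing a single tuple. The answer there is discouraging: with equal costs, the best multiplicative regret is $(n+1)/2$.

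We put the adversary into the throughput problem. The routing player sees the rate limits and the precedence constraints, and chooses a probability distribution on orderings. We call this an *oblivious* routing. The adversary then chooses the distribution of filter outcomes. The *regret* is the maximum throughput attainable with knowledge of that distribution, divided by the throughput of the oblivious routing.

The only previous guarantee of this kind that we know of is for the naive strategy, which visits the operators in decreasing order of rate limit. Its worst-case regret is $n$ for independent filters without precedence constraints [6]. We show that the best possible worst-case regret is as follows.

| Precedence constraints | Independent filters | Arbitrary correlations |
|---|---|---|
| None | $\Theta(\sqrt{\log n})$ | $(1+o(1))\ln n$ |
| Forest | $\Theta(\log n)$ | $\Theta(\log^2 n)$ |
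| General | $\Omega(n^{1/4})$ | $\Omega(n^{1/4})$ |

• **Upper bounds.** Suppose the constraints form a forest of height $h$, where $h=1$ means that there are no constraints. Let $L=\min\{h,1+\ln n\}$. We give a single routing with regret $O(L\log n)$ against all distributions and $O(\sqrt{L\log n})$ against independent filters (Theorem 3.1). It assigns a random key to each operator and sorts the keys, in time $O(n\log n)$ per tuple.

• **Lower bounds.** Both bounds are tight up to constant factors, for every $n$ and $h$ (Theorem 4.1). Thus at every height, correlation squares the price of not knowing the distribution. For $h=1$ and arbitrary correlations, we also determine the leading constant (Theorems 3.2 and 4.2).

• **Adaptive and local routing.** Because arbitrary distributions are allowed, our guarantee holds on every fixed sequence of tuples, relative to the best fixed routing in hindsight. For $h=1$, every on-line algorithm loses a factor $\Omega(\log n)$ in this comparison, even if it sees the outcomes of each tuple before routing it.

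Condon et al. asked whether their problems have efficient distributed local algorithms. Our routing is local in a strong sense. An operator draws its key from its own rate, the rate and random value of its parent, and two global constants, and it keeps no state between tuples. In their original setting, we also observe that one counter per operator suffices to attain the maximum throughput asymptotically.

Section 2 discusses related work. Section 3 defines the problem, and presents and analyzes the routing. Section 4 proves the lower bounds. Section 5 treats adversarial streams, general precedence constraints and the counter rule.

## 2 Related work

The max-throughput algorithm of [6] runs in time $O(n^2)$, and the algorithm of [7] for trees runs in time $O(n^3)$. Hellerstein, Özkan and Sellie [13] extended the problem to $k$-of-$n$ testing, and Hellerstein and Lidbetter [12] placed it in a family of games on polymatroids. These results all use known, independent selectivities.

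With correlated filters, minimizing expected cost is a form of min-sum set cover, whose approximation threshold is 4 [8]. Ghuge, Moondra and Singh [10] give recent generalizations. Liu et al. [16] convert approximation algorithms for cost into approximation algorithms for throughput. These methods require access to the distribution. Alyoubi, Helmer and Wood [1] and Tan and Nagarajan [20] study uncertain selectivities, but their objective is sequential cost.

Eddies [2] and the algorithms of Babu et al. [4] adapt the ordering to observed outcomes. The closest general guarantee is due to Kesselheim and Singla [14], who study on-line learning with vector costs. With one action per ordering, their algorithm is $O(\log n)$-competitive on adversarial streams, up to an additive term that is sublinear in the length of the stream. It learns from feedback and maintains a weight for each of up to $n!$ actions. We show that, without precedence constraints, the same ratio is attainable with no feedback, no state and no additive term.

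Our results are analogous to Räcke's theorem on oblivious routing in undirected networks [19]. There the unknown is the demand between known endpoints. Here a route must list every operator, and the unknown is where the tuple will stop.

We borrow several ideas. To handle trees, we use a continuous-time version of the rounding of Garg, Konjevod and Ravi [9], analyzed by the second moment method as in Lyons [17]. The random subtrees in our lower bound adapt a construction of Halperin et al. [11]. Lemma 3.1 plays the role of the bound for independent filters in [6, Lemma 3.4], and its quadratic form resembles the inequalities of single-machine scheduling [18].

## 3 The oblivious max-throughput problem

An instance consists of operators $1,\dots,n$, where $n\ge2$, rate limits $r_j>0$, and a rooted forest on the operators. We count each operator among its own ancestors and descendants. The *height* $h$ is the largest number of operators on a root-to-leaf path. We write $r(S)=\sum_{j\in S}r_j$.

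A *route* is a permutation in which every parent precedes its children. A *routing* $K$ is a probability distribution on routes. The *type* of a tuple is the set $A$ of filters that it fails. A tuple of type $A$ *visits* $i$ if no element of $A$ strictly precedes $i$ on its route.

Let $\mu$ be a distribution on types. The *load* $\ell_i(K,\mu)$ is the probability that a tuple visits $i$, when its route and type are drawn independently from $K$ and $\mu$. The throughput of $K$ and the maximum throughput are
$$F(K,\mu)=\min_i \frac{r_i}{\ell_i(K,\mu)},\qquad F^*(\mu)=\max_K F(K,\mu).$$
The filters are *independent* if $\mu$ is a product distribution. In that case we write $p_j=\Pr[j\notin A]$ and $q_j=1-p_j$, and $F^*(\mu)$ is the quantity computed in [6, 7].

**Oblivious max-throughput problem:** Given the rate limits and the forest, choose $K$ to minimize
$$\rho(K)=\sup_\mu\frac{F^*(\mu)}{F(K,\mu)}=\sup_\mu\,\max_i\frac{F^*(\mu)\,\ell_i(K,\mu)}{r_i}.$$

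We write $\rho_{\rm ind}(K)$ for the supremum over product distributions. We allow selectivities 0 and 1, so a distribution concentrated on one type is a product distribution. By continuity, excluding these selectivities would not change $\rho_{\rm ind}(K)$.

For example, take two unconstrained operators of rate 1, with $p_1=0$ and $p_2=1/2$. Using route $(1,2)$ with probability $1/3$ gives both operators load $2/3$, and attains $F^*=3/2$. Using the two routes equally often gives operator 1 load $3/4$. The regret of that routing on this distribution is $9/8$.

The load of an operator never exceeds the load of an ancestor. Replacing each $r_j$ by the minimum rate limit of its ancestors therefore leaves every $F(K,\mu)$ unchanged. From now on we assume that no child has a larger rate limit than its parent.

### 3.1 Algorithm to calculate an oblivious routing

#### 3.1.1 Introduction to the algorithm

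In the sequential problem, the adversary does well by hiding a single failing filter. In the parallel problem, such a filter is a bottleneck even for a router that knows where it is. High throughput is possible only if most tuples fail a set of filters with large total rate, and such a set can be found by random sampling.

This suggests a lottery, in which the next operator is chosen with probability proportional to its rate. However, the lottery sends too many tuples to slow operators. Take rates $1,2,\dots,2^{n-1}$, independent selectivities $1/2$, and no constraints. The naive strategy has throughput $2^{n-1}$. Under the lottery, a tuple of type $A$ visits the slowest operator $i$ with probability $1/r(A\cup\{i\})$, and $r(A\cup\{i\})$ is a uniformly random odd number below $2^n$. The regret is thus at least $1+\frac13+\dots+\frac1{2^n-1}=\Omega(n)$.

Our routing lies between these two strategies. The naive strategy sorts the operators by the keys $1/r_j$. We let a lottery lower some of the keys. The lottery is slowed by a factor $C$, and it may not lower any key by more than a factor $n$.

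#### 3.1.2 Algorithm description

Set
$$L=\min\{h,\,1+\ln n\},\qquad C=\sqrt{(1+\ln n)/L},\qquad M=CL=\sqrt{L(1+\ln n)}.$$
All three numbers are at least 1. The following procedure is run afresh for each tuple.

> **Algorithm 1: ObliviousRoute**
>
> 1. Draw independent increments $D_1,\dots,D_n$. If $j$ is a root, $D_j$ is exponential with rate $r_j/C$. If $j$ has parent $k$, then $D_j=0$ with probability $r_j/r_k$, and otherwise $D_j$ is exponential with rate $r_j/C$.
> 2. Let $X_j$ be the sum of the increments of the ancestors of $j$.
> 3. Give $j$ the key $T_j=\min\{1/r_j,\ \max\{X_j,\ 1/(nr_j)\}\}$.
> 4. Visit the operators in increasing order of key, breaking ties by depth and then by index.

The numbers $X_j$ and $1/r_j$ are nondecreasing from parent to child. Hence so are the keys, and the output is a route. Let $K^\circ$ denote its distribution.

#### 3.1.3 Analysis for arbitrary distributions

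A *flow* to a set $A$ assigns weights $w_a\ge0$ to the elements of $A$ so that, for every $j$, the descendants of $j$ have total weight at most $r_j$. The *capacity* $f(A)$ is the largest total weight of a flow to $A$. By the max-flow min-cut theorem, $f(A)$ is also the minimum of $r(S)$ over *cuts* $S$, that is, sets containing an ancestor of every element of $A$. The function $f$ is monotone and subadditive, and $f(\{j\})=r_j$. Without precedence constraints, $f(A)=r(A)$.

We first bound the maximum throughput under arbitrary correlations.

**Lemma 3.1** *Suppose that $A\sim\mu$ is always nonempty, and let $F=F^*(\mu)$. For every set $\mathcal E$ of types,*
$$F\,\mu(\mathcal E)^2\le 2\,\mathbb E\big[f(A)\mathbf 1_{A\in\mathcal E}\big].$$
*In particular, $\Pr[f(A)\le s]\le 2s/F$ for all $s\ge 0$.*

**Proof.** Independently draw a route from an optimal routing and two types $A,A'$ from $\mu$. Consider the event that both types lie in $\mathcal E$ and that the first element of $A$ on the route comes no later than the first element of $A'$. By symmetry, its probability is at least $\mu(\mathcal E)^2/2$.

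On this event, a tuple of type $A'$ visits an element of $A$ and all of that element's ancestors. It therefore visits an element of a fixed minimum cut $S(A)$. Given $A$, it visits any operator $j$ with probability at most $r_j/F$, so it visits $S(A)$ with probability at most $f(A)/F$. Averaging over $A\in\mathcal E$ gives the inequality. For the last claim, take $\mathcal E=\{A:f(A)\le s\}$. □

Next we show that the lottery quickly finds any set of large capacity.

**Lemma 3.2** *Each $X_i$ is exponential with rate $r_i/C$. For every set $B$ and every $t>0$,*
$$\Pr[X_a\ge t\text{ for all }a\in B]\le e^{-tf(B)/M}.$$

**Proof.** Say that $j$ *fires* at time $X_j$. An unfired operator is *waiting* if it is a root or its parent has fired. Given the history up to any time, the waiting operators $j$ fire independently at rates $r_j/C$, and the increments of their proper descendants are still unobserved. When $j$ fires, a descendant $a$ fires with it if all increments below $j$ on the path to $a$ are zero. This has probability $r_a/r_j$. Every unfired operator $i$ has exactly one waiting ancestor, so it fires at rate $r_i/C$. This proves the first claim.

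Suppose that no element of $B$ has fired. For a waiting operator $j$, let $B_j$ be the set of its descendants in $B$, and suppose $B_j$ is nonempty. Take a maximum flow $w$ to $B_j$, of value $s=f(B_j)$. Let $Z$ be the sum of $w_a/r_a$ over those $a\in B_j$ that fire together with $j$. Writing $a\wedge b$ for the lowest common ancestor, we have
$$r_j\mathbb EZ=s,\qquad r_j\mathbb EZ^2=\sum_{a,b}\frac{w_aw_b}{r_{a\wedge b}}.$$

Fix $a$ with $w_a>0$, and let $j=j_1,\dots,j_d=a$ be the path to it. Let $W_k$ be the total weight of the descendants of $j_k$, and put $W_{d+1}=0$. Since $W_k\le r_{j_k}$,
$$\sum_b\frac{w_b}{r_{a\wedge b}}=\sum_{k=1}^d\frac{W_k-W_{k+1}}{r_{j_k}}\le\sum_{k=1}^d\Big(1-\frac{W_{k+1}}{W_k}\Big)\le\min\Big\{h,\ 1+\ln\frac{s}{w_a}\Big\}.$$
The last step uses $1-x\le\ln(1/x)$ for the terms with $k<d$. By concavity, $\sum_a w_a\ln(s/w_a)\le s\ln n$. Hence $r_j\mathbb EZ^2\le sL$, and the Cauchy–Schwarz inequality gives $r_j\Pr[Z>0]\ge s/L$.

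The sets $B_j$ partition $B$. So, as long as no element of $B$ has fired, the rate at which some element fires is at least $\sum_j f(B_j)/(CL)\ge f(B)/M$. □

Now fix an operator $i$ and a distribution $\mu$. Adding $i$ to every type does not change the load of $i$ and cannot decrease $F^*$. It also preserves independence. In bounding $F^*\ell_i/r_i$, we may therefore assume that **every type contains $i$**. We do so for the rest of Section 3, and write $F=F^*(\mu)$ and $\ell_i=\ell_i(K^\circ,\mu)$.

For $\theta>0$, let $\mathcal S_\theta$ be the event that $T_j\ge1/\theta$ for all $j\in A$, and define
$$b(\theta)=\frac F\theta\ \mathbb E\Big[\mathbf 1\{r_j\le\theta\text{ for all }j\in A\}\ e^{-f(A)/(M\theta)}\Big].$$

**Lemma 3.3** *For all $\theta,x>0$, we have $b(\theta)\le2M$ and*
$$\Pr[\mathcal S_\theta]\le\frac{e\theta\,b(\theta)}F,\qquad \Pr[\mathcal S_\theta\text{ and }X_i\le x]\le\frac{r_ix}C\cdot\frac{e\theta\,b(\theta)}F.$$

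**Proof.** By Lemma 3.1,
$$\mathbb E\,e^{-f(A)/(M\theta)}=\int_0^\infty\Pr[f(A)\le M\theta y]\,e^{-y}\,dy\le\frac{2M\theta}F,$$
so $b(\theta)\le2M$.

Now condition on $A$. The event $\mathcal S_\theta$ is impossible unless $r_j\le\theta$ for all $j\in A$. Let $B=\{j\in A:r_j>\theta/n\}$, so that $f(B)\ge f(A)-\theta$. For $j\in B$, the inequality $T_j\ge1/\theta$ forces $X_j\ge1/\theta$. By Lemma 3.2, $\mathcal S_\theta$ has conditional probability at most $e\cdot e^{-f(A)/(M\theta)}$.

The event $\mathcal S_\theta$ is increasing in the increments, and $\{X_i\le x\}$ is decreasing in them. By Harris's inequality, an increasing and a decreasing event in independent variables are nonpositively correlated (see [5]). Also $\Pr[X_i\le x]\le r_ix/C$. Averaging over $A$ gives both bounds. □

Let $m=\lceil\log_2n\rceil$. For $0\le k\le m$, put $\theta_k=2^kr_i$ and $b_k=b(\theta_k)$.

**Lemma 3.4** *The load of $i$ satisfies*
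$$\frac{F\ell_i}{r_i}\le e\Big(2M+\frac2C\sum_{k=1}^mb_k\Big).$$

**Proof.** The tuple visits $i$ only if $T_j\ge T_i$ for all $j\in A$. If $T_i=1/r_i$, this is the event $\mathcal S_{\theta_0}$. Otherwise $1/\theta_k\le T_i<2/\theta_k$ for some $1\le k\le m$, and then both $\mathcal S_{\theta_k}$ and $X_i\le2/\theta_k$ hold. Sum the bounds of Lemma 3.3 over these cases. □

Since each $b_k\le2M$, this already gives regret $O(L\log n)$.

#### 3.1.4 Analysis for independent filters

With independent filters, a single $b_k$ can still be of order $M$, but we show that the whole sum is $O(M+m)$. If $b_k$ is large, then the filters of rate at most $\theta_k$ must supply a large expected capacity. When the rate threshold is halved, either this capacity remains, and the lottery soon eliminates the tuple, or it belonged to the filters that have just crossed the threshold, and few tuples pass all of those. The next lemma makes this precise.

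**Lemma 3.5** *Let $N\ge2$. Suppose that nonnegative numbers $u_0,\dots,u_m$, $v_0,\dots,v_m$ and $Q_1,\dots,Q_m$ satisfy*
$$u_k\le2v_k,\qquad u_{k-1}\le2u_ke^{-Q_k},\qquad 2v_k\le v_{k-1}+2Q_k$$
*whenever the indices are in range. Then $\sum_{k=0}^mu_ke^{-v_k/N}\le13N+4m+1$.*

**Proof.** Write $a_k=u_ke^{-v_k/N}$. If every $a_k<1$, we are done. Otherwise let $\alpha$ and $\beta$ be the smallest and largest indices with $a_k\ge1$. The terms outside $[\alpha,\beta]$ sum to at most $m+1$, and $a_\alpha\le2v_\alpha e^{-v_\alpha/N}\le N$.

Let $\varphi(v)=2N(1-e^{-v/(2N)})$. This function is increasing, concave and 1-Lipschitz on $[0,\infty)$, and it takes values in $[0,2N]$. For $k\ge1$,
$$a_k\le2v_k\varphi'(2v_k)\le2\big(\varphi(2v_k)-\varphi(v_k)\big)\le2\big(\varphi(v_{k-1})-\varphi(v_k)\big)+4Q_k.$$
Thus $\sum_{k=\alpha+1}^\beta a_k\le4N+4Q$, where $Q=\sum_{k=\alpha+1}^\beta Q_k$.

It remains to bound $Q$. Since $a_\beta\ge1$,
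$$u_\beta\ge e^{v_\beta/N}\ge e^{u_\beta/(2N)}\ge\frac{u_\beta^2}{8N^2},$$
so $u_\beta\le8N^2\le e^{2N}$. Since $a_\alpha\ge1$, we have $1\le u_\alpha\le2^mu_\beta e^{-Q}$. Hence $Q\le m\ln2+2N$. Adding the bounds proves the lemma. □

We also use the inequality for self-bounding functions of Boucheron, Lugosi and Massart [5, Theorem 6.12]. Let $Z\ge0$ be a function of independent variables, and let $Z_j$ be a function of all but the $j$th. If $0\le Z-Z_j\le1$ for all $j$ and $\sum_j(Z-Z_j)\le Z$, then
$$\mathbb Ee^{-\gamma Z}\le\exp\big(-(1-e^{-\gamma})\,\mathbb EZ\big)\quad\text{for all }\gamma\ge0.\tag{1}$$

**Lemma 3.6** *If the filters are independent, then $\sum_{k=0}^mb_k\le26M+4m+1$.*

**Proof.** Let $A_k=\{j\in A:r_j\le\theta_k\}$ and $P_k=\Pr[A=A_k]=\prod_{j:\,r_j>\theta_k}p_j$. The event $A=A_k$ is independent of the random set $A_k$. Put
$$u_k=\frac{FP_k}{\theta_k},\qquad v_k=\frac{\mathbb Ef(A_k)}{\theta_k},\qquad Q_k=\sum_{j:\ \theta_{k-1}<r_j\le\theta_k}q_j.$$

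We check the three hypotheses of Lemma 3.5. Applying Lemma 3.1 to the event $A=A_k$ gives $FP_k^2\le2P_k\mathbb Ef(A_k)$, and so $u_k\le2v_k$. The second hypothesis follows from $P_{k-1}\le P_ke^{-Q_k}$. The third follows from subadditivity, which gives $\mathbb Ef(A_k)\le\mathbb Ef(A_{k-1})+\theta_kQ_k$.

Let $Z=f(A_k)/\theta_k$ and $Z_j=f(A_k\setminus\{j\})/\theta_k$. Take a maximum flow $w$ to $A_k$, with $w_j=0$ for $j\notin A_k$. Deleting the weight of $j$ leaves a flow to $A_k\setminus\{j\}$, so $0\le Z-Z_j\le w_j/\theta_k\le1$ and $\sum_j(Z-Z_j)\le Z$. Apply (1) with $\gamma=1/M\le1$. Since $1-e^{-\gamma}\ge\gamma/2$,
$$b_k=u_k\,\mathbb Ee^{-Z/M}\le u_ke^{-v_k/(2M)}.$$
Now use Lemma 3.5 with $N=2M$. □

**Theorem 3.1** *For all rate limits and every forest of height $h$ on $n\ge2$ operators, the routing of Algorithm 1 satisfies*
$$\rho(K^\circ)=O(L\log n)\qquad\text{and}\qquad\rho_{\rm ind}(K^\circ)=O\big(\sqrt{L\log n}\big),$$
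*where $L=\min\{h,1+\ln n\}$ and the implied constants are absolute.*

**Proof.** Lemmas 3.3 and 3.4 give $\rho(K^\circ)\le e(2M+4Lm)$. Lemmas 3.4 and 3.6 give $\rho_{\rm ind}(K^\circ)=O(M+m/C)$. Finally, $m=O(\log n)$ and $(1+\ln n)/C=M$. □

### 3.2 The leading constant without precedence constraints

**Theorem 3.2** *If $h=1$, then $\rho(K^\circ)\le\ln n+O(\sqrt{\ln n})$.*

**Proof.** Here $M=C=\sqrt{1+\ln n}$, and the keys are independent. By Lemma 3.3, the cases $T_i=1/r_i$ and $T_i=1/(nr_i)$ contribute at most $2eC$ and $2e$, respectively, to $F\ell_i/r_i$.

In the remaining case, $T_i=X_i>1/(nr_i)$. For all $j$ and $t$ we have $\Pr[T_j\ge t]\le e^{1/(nC)-r_jt/C}$. Given $A$, this case therefore contributes at most
$$e^{1/C}\int_{1/(nr_i)}^\infty\frac{r_i}C\,e^{-r(A)t/C}\,dt=e^{1/C}\psi(z)$$
to the probability of visiting $i$, where $z=r(A)/r_i\ge1$ and $\psi(z)=e^{-z/(nC)}/z$.

Let $G=F/r_i$. For $y\ge1$, put $x=\Pr[z<y]$. Lemma 3.1 gives
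$$\mathbb E(y-z)_+\le yx-\frac{Gx^2}2\le\frac{y^2}{2G}.$$
The function $\psi$ is convex, and $\psi(z)=\int_1^\infty\psi''(y)(y-z)_+\,dy$. Integrating by parts,
$$G\,\mathbb E\psi(z)\le\int_1^\infty\frac{y^2}2\psi''(y)\,dy=-\frac{\psi'(1)}2+\psi(1)+\int_1^\infty\psi(y)\,dy\le\ln(nC)+2.$$
Thus $F\ell_i/r_i\le e^{1/C}(\ln(nC)+2)+2eC+2e=\ln n+O(\sqrt{\ln n})$. □

## 4 Lower bounds for the oblivious max-throughput problem

One family of instances shows that both parts of Theorem 3.1 are tight. We begin with its building block.

### 4.1 Hiding a subtree

Consider a complete 4-ary tree with levels $0,\dots,H-1$, in which the operators at level $d$ have rate limit $2^{-d}$. Form a random binary subtree by keeping the root and then, independently at each kept nonleaf, keeping a uniformly random pair of children.

**Lemma 4.1** *Let $U$ be a fixed set of operators in this tree that is closed under taking ancestors. The probability that $U$ contains a leaf of the random binary subtree is at most $10\,r(U)/H^2$.*

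**Proof.** Let $y_j$ be the probability, given that $j$ is kept, that $U$ contains a kept leaf descending from $j$. Then $y_j=0$ for $j\notin U$, and we may assume $y_{\rm root}>0$. For a nonleaf $j$, let $s=\sum_cy_c$, where $c$ ranges over its children. Inclusion–exclusion gives
$$y_j=\frac s2-\frac1{12}\Big(s^2-\sum_cy_c^2\Big).$$
In particular $s\ge2y_j$, and so
$$y_j+\frac{y_j^2}3\le\frac12\sum_c\Big(y_c+\frac{y_c^2}6\Big).\tag{2}$$

Let $w_d>0$ be the total rate of the operators of $U$ at level $d$. Put $V_d=2^{-d}\sum_j(y_j+y_j^2/6)$, where the sum is over level $d$. Then $\frac67V_d\le2^{-d}\sum_jy_j\le w_d$. By (2) and the Cauchy–Schwarz inequality,
$$V_{d+1}\ge V_d+\frac{2^{-d}}6\sum_jy_j^2\ge V_d+\frac6{49}\cdot\frac{V_d^2}{w_d}.$$
It follows that
$$\frac1{V_d}-\frac1{V_{d+1}}\ge\frac{6/49}{w_d+(6/49)V_d}\ge\frac3{28w_d}.$$
Also $1/V_{H-1}\ge3/(28w_{H-1})$. Summing, and using $\sum_dw_d=r(U)$, we get
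$$\frac1{y_{\rm root}}\ge\frac1{V_0}\ge\frac3{28}\sum_d\frac1{w_d}\ge\frac{3H^2}{28\,r(U)}.\qquad\square$$

### 4.2 The lower bound instance

Let $n\ge8$. In this section, put $m=\lfloor\frac13\log_2n\rfloor$, $N=2^m$ and $H=\min\{h,m\}$. Take $N$ copies of the tree above, together with isolated operators $z_0,\dots,z_m$, where $z_a$ has rate limit $2^a$. This uses at most $8^m/3+m+1\le n$ operators. Pad the instance with isolated operators of rate 1 that will never eliminate a tuple.

The *weight* of a set of operators is the total rate of its members that lie in the $N$ trees. Let $W(K,\mu)$ be the expected weight of the set visited by a tuple. In each tree, $\sum_jr_j^2=H$. So if $K$ has regret at most $\rho$ on $\mu$, then
$$W(K,\mu)=\sum_{j\text{ in the trees}}r_j\,\ell_j(K,\mu)\le\frac{\rho NH}{F^*(\mu)}.\tag{3}$$

For $0\le k\le m$, define a random type $R_k$ as follows. Choose $2^k$ of the trees uniformly at random, choose a random binary subtree in each, and take the leaves of these subtrees.

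A router that knows $R_k$ can *probe* it, by visiting the path from a root to a uniformly random element of $R_k$. A probe includes any given operator $j$ with probability at most $r_j/2^k$. Hence, if all tuples have the same type $R_k$, then $F^*\ge2^k$.

Put $x_k=NH^2/(20\cdot2^k)$.

**Lemma 4.2** *Every route $\pi$ has a shortest prefix $U_k(\pi)$ of weight greater than $x_k$. With probability at least $1/2$ over $R_k$, a tuple of type $R_k$ sent along $\pi$ visits all of $U_k(\pi)$.*

**Proof.** By Lemma 4.1 and a union bound over the trees, a prefix of weight $x$ meets $R_k$ with probability at most $(2^k/N)\cdot10x/H^2=x/(2x_k)$. The whole route always meets $R_k$, so its weight exceeds $x_k$. Without its last operator, $U_k(\pi)$ has weight at most $x_k$, and so avoids $R_k$ with probability at least $1/2$. □

**Lemma 4.3** *Every routing $K$ for this instance has $\rho(K)\ge mH/80$.*

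**Proof.** Draw $R_0,\dots,R_{m-1}$ using uniformly random disjoint collections of trees. Let $\mu$ give $R_k$ probability $2^k/(N-1)$.

A router that knows $\mu$ can probe $R_{m-1},\dots,R_0$ in this order. Only tuples of types $R_0,\dots,R_k$ reach the probe of $R_k$, and these have total probability less than $2^{k+1}/(N-1)$. Thus $F^*(\mu)\ge(N-1)/2$, and (3) gives $W(K,\mu)\le2\rho(K)NH/(N-1)$.

On the other hand, by Lemma 4.2 the expectation of $W(K,\mu)$ over the choice of $\mu$ is at least
$$\sum_{k=0}^{m-1}\frac{2^k}{N-1}\cdot\frac{x_k}2=\frac{mNH^2}{40(N-1)}.$$
Comparing the two bounds proves the lemma. □

An adversary restricted to independent filters cannot use this mixture. Instead, it uses the individual types $R_k$ to force the routing to postpone the operators $z_a$. One further distribution then penalizes all the postponements together.

**Lemma 4.4** *Every routing $K$ for this instance has $\rho_{\rm ind}(K)^2\ge mH/2560$.*

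**Proof.** Let $\rho=\rho_{\rm ind}(K)$, and choose the integer $s$ with $8\rho\le2^s<16\rho$. If $s>m/2$, then $\rho^2>2^m/256\ge m^2/512$, and we are done. Assume $s\le m/2$.

Fix $0\le a\le m-s$, and let $k=a+s$. For each value of $R_k$, the distribution concentrated on that type is a product distribution with $F^*\ge2^k$. Under it, the loads of $z_0,\dots,z_a$ therefore sum to at most $\rho2^{a+1}/2^k\le1/4$. Averaging over $R_k$ and using Lemma 4.2, we find that $U_k(\pi)$ contains one of $z_0,\dots,z_a$ with probability at most $1/2$ over $\pi\sim K$. Let $Y_a(\pi)$ be the weight of the operators that precede all of $z_0,\dots,z_a$. We have shown that
$$\mathbb EY_a\ge x_{a+s}/2.\tag{4}$$

Now let $\mu_0$ be the product distribution in which $z_1,\dots,z_m$ have selectivity $1/2$, $z_0$ has selectivity 0, and all other operators have selectivity 1. A route beginning $z_m,\dots,z_0$ shows that $F^*(\mu_0)\ge N$.

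Under $\mu_0$, an operator that precedes all of $z_0,\dots,z_a$ is visited with probability at least $2^a/N\ge\sum_{c=0}^a2^{c-1}/N$. Apply this to each tree operator that precedes $z_0$, using the largest such $a$. By (3) and (4),
$$\rho H\ge W(K,\mu_0)\ge\sum_{a=0}^{m-s}\frac{2^{a-1}}N\,\mathbb EY_a\ge\frac{(m-s+1)H^2}{80\cdot2^s}\ge\frac{mH^2}{2560\,\rho}.\qquad\square$$

Regret is always at least 1, which covers $n<8$. Lemmas 4.3 and 4.4 thus give the following.

**Theorem 4.1** *For all $n\ge2$ and $h\ge1$, there are rate limits and a forest of height at most $h$ on $n$ operators for which every routing $K$ satisfies*
$$\rho(K)=\Omega(L\log n)\qquad\text{and}\qquad\rho_{\rm ind}(K)=\Omega\big(\sqrt{L\log n}\big),$$
*where $L=\min\{h,1+\ln n\}$.*

### 4.3 The leading constant without precedence constraints

**Theorem 4.2** *For $n$ unconstrained operators of rate 1, every routing $K$ has $\rho(K)\ge\ln n-O(\ln\ln n)$.*

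**Proof.** Let $b=\lceil\ln n\rceil$. Put $S_0=0$, $a_k=\max\{b,\lceil S_{k-1}/b\rceil\}$ and $S_k=S_{k-1}+a_k$. Let $J$ be the last index with $S_J\le n$. Since $S_k+b^2\le(1+1/b)(S_{k-1}+b^2)$, we have $J+1\ge b\ln(n/b^2)$.

Choose uniformly random disjoint sets $A_1,\dots,A_J$ of sizes $a_1,\dots,a_J$, and give type $A_k$ probability $a_k/S_J$. A router that knows the sets can visit one random element from each of $A_J,\dots,A_1$ in turn. An element of $A_k$ then has load $S_k/(S_Ja_k)\le(b+1)/S_J$, so $F^*\ge S_J/(b+1)$.

On any fixed route, the expected position of the first element of $A_k$ is $(n+1)/(a_k+1)$. So for some choice of the sets, the average load of an operator under $K$ is at least
$$\sum_{k=1}^J\frac{a_k}{S_J(a_k+1)}\ge\frac{Jb}{S_J(b+1)}.$$
The regret is therefore at least $Jb/(b+1)^2\ge\ln n-O(\ln\ln n)$. □

## 5 Variants of the problem

### 5.1 Comparison of oblivious and on-line routing

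Consider a fixed sequence of $\tau$ tuples whose types have empirical distribution $\mu$. The *congestion* of an algorithm is the maximum over $i$ of the expected number of visits to $i$, divided by $r_i$. Drawing every route from $K$ gives congestion $\tau/F(K,\mu)$. So for $h=1$, Algorithm 1 is within a factor $(1+o(1))\ln n$ of the best fixed routing on every sequence.

The next bound uses nested sets, as in the lower bound for on-line assignment of Azar, Naor and Rom [3].

**Lemma 5.1** *Consider $n$ unconstrained operators of rate 1, and any randomized on-line algorithm, which may see the type of a tuple before routing it. There are arbitrarily long sequences on which its congestion is at least $\frac14\log_2n$ times that of the best fixed routing.*

**Proof.** Let $m=\lfloor\log_2n\rfloor$. Choose a uniformly random chain $A_m\supset\dots\supset A_0$ with $|A_k|=2^k$. For a positive integer $t$, and for $k=m,\dots,0$ in turn, present $t2^k$ tuples of type $A_k$.

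Each tuple of type $A_k$ visits an element of $A_k$. Given everything the algorithm has seen by the end of that phase, the single element of $A_0$ is uniform in $A_k$. This element therefore receives at least $t$ expected visits per phase. For some chain, the congestion is at least $(m+1)t$.

Now consider the fixed routing that visits a random element of $A_k\setminus A_{k-1}$ for $k=m,\dots,1$, and then visits $A_0$. Fewer than $t2^{k+1}$ tuples reach step $k$, and they are spread over $2^{k-1}$ operators. Only $t$ tuples reach $A_0$. The congestion is at most $4t$. □

### 5.2 General precedence constraints

**Lemma 5.2** *If an operator may have two prerequisites, there are instances on $n$ operators for which every routing $K$ has $\rho_{\rm ind}(K)=\Omega(n^{1/4})$.*

**Proof.** Take an even number $N=\Theta(\sqrt n)$ of base operators. For each pair of them, add an operator that requires both, and pad to $n$ operators. All rates are 1. Give every tuple the same type, consisting of the pair operators of a uniformly random perfect matching. Visiting a random matched pair and then its operator shows that $F^*\ge N/2$.

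Let $k=\lfloor\sqrt N\rfloor$. The first $k$ base operators on a fixed route contain a matched pair with probability at most $\binom k2/(N-1)\le1/2$. If they do not, all $k$ are visited. So for some matching, some base operator has load at least $k/(2N)$ under $K$. The regret is at least $k/4$. □

### 5.3 A local rule with counters

Finally, we return to the setting of [6]. There are no precedence constraints, and types are drawn independently from a fixed product distribution with every $q_j>0$. Here a little state removes the loss, by the max-weight argument of Tassiulas and Ephremides [21].

Suppose tuples arrive at rate $F$, and let $a_j=\min\{1,r_j/F\}$. Operator $j$ keeps a counter $B_j$, initially 0. Each tuple visits the operators in nondecreasing order of their counters. Then each $B_j$ is replaced by $\max\{0,B_j+I_j-a_j\}$, where $I_j$ indicates whether the tuple visited $j$. The rule does not use the selectivities.

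**Lemma 5.3** *If $F\le F^*$, the expected number of visits to $j$ by the first $\tau$ tuples is at most $\tau r_j/F+\sqrt{n\tau/q_j}$.*

**Proof.** Let $\Psi=\sum_jq_jB_j^2$. One tuple increases $\Psi$ by at most $n+2\sum_jc_j(I_j-a_j)$, where $c_j=q_jB_j$. By the classical ratio rule (see [6]), visiting the operators in nondecreasing order of $c_j/q_j=B_j$ minimizes the expectation of $\sum_jc_jI_j$. A max-throughput routing has loads at most $a_j$, so this minimum is at most $\sum_jc_ja_j$.

After $\tau$ tuples we thus have $\mathbb E\Psi\le n\tau$, and hence $\mathbb EB_j\le\sqrt{n\tau/q_j}$. The number of visits to $j$ is at most $\tau a_j+B_j$. □
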